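# Cores of Random $k$-SAT Formulas Far Above the Satisfiability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Maneva, Mossel and Wainwright showed that survey propagation is belief propagation on the uniform distribution over certain partial assignments, called *cores*. Cores are usually viewed as summaries of clusters of solutions, but their definition does not require the formula to be satisfiable. We ask how many random clauses are needed to destroy them. For every $k\ge3$, we show that exponentially many cores survive at all large constant densities, and that they remain abundant until the number of clauses reaches order $n^{k/2}$. Throughout this range we determine their size and the logarithm of their number. For example, a random 3-SAT formula of density $1\ll\alpha\ll\sqrt n$ has $\exp((4/27+o(1))n/\alpha^2)$ cores, and every non-trivial one assigns $(4/3+o(1))n/\alpha$ variables. Between $n^{k/2}$ and $n^{k-1}$ clauses, the probability that a non-trivial core exists is bounded away from zero and one. Beyond that it tends to zero.

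## 1 Introduction

Survey propagation [15] is a message-passing algorithm that solves random $k$-SAT problems close to the satisfiability threshold. Maneva, Mossel and Wainwright [12] placed it in a family $\mathrm{SP}(\rho)$ of belief propagation algorithms, each attached to a Markov random field (MRF) over partial assignments. For pure survey propagation ($\rho=1$; see also [4]), the MRF is uniform over cores. These are the partial assignments in which a variable has a value if and only if some clause forces it to have that value.

The authors of [12] observed that their MRF is defined for unsatisfiable formulas too. They also proved that, at density $\alpha$, a non-trivial core typically assigns at least $(\alpha e^2)^{-1/(k-2)}n$ variables. Later work has concentrated on densities near the threshold, where cores describe solutions. This leaves a basic question: *do the cores disappear when the solutions do, and if not, when?*

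### 1.1 Our contributions

We show that cores outlive solutions by a polynomial factor. For $m=\alpha n$ clauses and every $k\ge3$, the picture is as follows.

| Number of clauses | Non-trivial cores |
|---|---|
| $n\ll m\ll n^{k/2}$ | $\exp\big((1+o(1))\frac{k-2}{k}(\frac{2}{k\alpha})^{2/(k-2)}n\big)$ of them, with high probability |
| $n^{k/2}\ll m\ll n^{k-1}$ | present with probability bounded away from $0$ and $1$ |
| $m\gg n^{k-1}$ | none, with high probability |

The first line is uniform in $m$, so it also applies to large constant densities. We find the size of the cores as well, and this shows that the lower bound of [12] is sharp up to a constant factor.

Here is a heuristic explanation. A clause can be read as $k$ implication rules, and a core is a consistent set of literals that reproduces itself under these rules. Let $d=k\alpha/2$. A small fraction $y$ of the literals implies a fraction of about $dy^{k-1}$. This map has an unstable fixed point $p=d^{-1/(k-2)}$, much as in bootstrap percolation [10].

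If the rules were independent and consistency were ignored, we would expect $O(1)$ self-reproducing sets near this fixed point. Consistency costs a factor $e^{-np^2}$. On the other hand, excluding one falsified clause excludes $k$ rules at once, which gains a factor $e^{(k-1)mp^k}$. The gain exceeds the cost exactly when $k>2$.

The main difficulty is to show that these cores really exist. They have about $2np$ assigned variables, but their entropy is only of order $np^2$, so a second moment argument can afford very little loss. Moreover, having a core is not a monotone property, so sharp threshold theorems do not apply. We construct a weighted count whose variance is negligible compared with the square of its mean.

### 1.2 Organization

- Section 2 sets up notation and states the results.
- Section 3 estimates the expected numbers of cores and of pairs of cores, and treats the range $m\gg n^{k/2}$.
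- Section 4 constructs the weights.
- Section 5 uses them to prove the main theorem.
- Section 6 concludes with open questions. The more technical proofs are in the appendices.

### 1.3 Previous work on cores

Achlioptas and Ricci-Tersenghi [2] proved that for $k\ge9$, solutions near the threshold have non-trivial cores. Coja-Oghlan and Panagiotou [5] and Ding, Sly and Sun [6] located the threshold for large $k$ by second moment arguments for such objects. Much of this literature calls the cores of [12] *covers*, and calls a cover *false* if it does not extend to a solution.

Maneva and Sinclair [13] gave a first moment bound for covers when $k=3$, and used it to study extendable covers for $\alpha\in[4.453,4.506]$. Kroc, Sabharwal and Selman [11] enumerated the covers of formulas with up to 90 variables. They saw the range of densities with covers widen as $n$ grew, but found very few false covers. We know of no earlier existence theorem for cores at large densities, for any $k\ge3$.

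Our proof borrows several ideas:

- Weighting to cancel first-order correlations is due to Achlioptas and Peres [1].
- Coloring literal occurrences and conditioning on degree-based types follows [5].
- Removing atypical variables first is a standard step, used for instance in [6, 8].
- Lemma 10 uses coefficient estimates of the kind that Han and Niles-Weed [9] apply to permanents; see also [14].

## 2 Background and problem set-up

### 2.1 Formulas and cores

Fix $k\ge3$. The random formula $\Phi$ has $m$ clauses, drawn uniformly with replacement from the $2^k\binom nk$ clauses on $k$ distinct variables. We identify a partial assignment with the set $x$ of its true literals, and call $|x|$ its *size*. A literal is *false* if its negation is in $x$.

**Definition 1.** A clause is *invalid* for $x$ if it has no true literal and at least $k-1$ false ones. It *supports* $\ell\in x$ if it consists of $\ell$ and $k-1$ false literals; the negations of the latter are its *premises*. We call $x$ a *core* if no clause of the formula is invalid and every $\ell\in x$ is supported.

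This is the definition of [12]. Let $Z$ be the number of non-trivial (that is, non-empty) cores of $\Phi$.

**Basic notation.** Put
$$N=2n,\quad d=\frac{km}{N},\quad p=d^{-1/(k-2)},\quad r=p^{k-1}=\frac pd,$$
$$t=Np,\quad h=Np^2,\quad \sigma=\frac{k-2}{2k}\,h,\quad \kappa=\big(\ln(1/p)\big)^{-1/2}.$$
We always assume $m/n\to\infty$, so that $p,\kappa\to0$. The condition $m\ll n^{k/2}$ is equivalent to $h\to\infty$, and $m\ll n^{k-1}$ is equivalent to $t\to\infty$. Note that $kmr=t$ and $1/d\le p$.

### 2.2 Main results

**Theorem 2.** *If $n\ll m\ll n^{k/2}$, then with high probability every non-trivial core of $\Phi$ has size $(1+o(1))t$, and $\ln Z=(1+o(1))\sigma$.*

**Theorem 3.** *There is $c_k>0$ such that if $n^{k/2}\ll m\ll n^{k-1}$, then*
$$c_k-o(1)\le \mathbb P[Z>0]\le\mathbb EZ\le\frac{e^{1-k}}{k-2}+o(1).$$
*If $m\gg n^{k-1}$, then $\mathbb EZ\to0$.*

**Remarks.**

1. Theorem 2 holds along every sequence, so it has an equivalent uniform form. For every $\varepsilon>0$ there is $C$ such that, whenever $Cn\le m\le n^{k/2}/C$, both estimates hold within a factor $1\pm\varepsilon$ with probability at least $1-\varepsilon$. For fixed $\alpha\ge C$, this gives exponentially many cores.

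2. These formulas are unsatisfiable with high probability, so all these cores are false. Each of them is nevertheless a fixed point of $\mathrm{SP}(1)$, by [12].

3. For $\rho$ near $1$, Section 5.2 of [12] proves a dichotomy. Either the MRF concentrates on assignments of size at most $2\sqrt{1-\rho}\,n$, or all local reversible chains have exponentially small conductance. At a large fixed density, the second alternative holds with probability at least $1-\varepsilon$. Indeed, the cores have total weight at least $\rho^nZ$. The small assignments have total weight at most their number, whose exponential rate tends to $0$ as $\rho\to1$.

## 3 Expected numbers of cores

In the *Poisson model*, each clause appears independently $\mathrm{Poi}(\beta)$ times, where $\beta=(1+O(1/n))\,m/(2^k\binom nk)$. For $\Phi$ we take $\beta=m/(2^k\binom nk)$. Set $\lambda_s=\beta\binom s{k-1}$ and $\Lambda_s=N\lambda_s$. For $s\ge k$,
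$$v_s:=\Lambda_s/s\asymp(s/t)^{k-2},\qquad v_s=(s/t)^{k-2}(1+O(1/s)).\tag{1}$$
Constants in this section depend only on $k$.

### 3.1 Size and number of cores

**Proposition 4.** *In both models, if $t\to0$ then $\mathbb EZ\to0$. If $t\to\infty$, then the expected number of non-trivial cores with size outside $(1\pm o(1))t$ tends to zero, and*
$$\mathbb EZ\le\frac{1+o(1)}{k-2}\,e^{1-k+\sigma+o(h)}.$$
*If also $h\to0$, then in the Poisson model the expected number of cores with size in $t\pm\sqrt t$ is bounded away from zero.*

*Proof.* Fix $x$ of size $s\ge k$. There are $\binom sk+(N-2s)\binom s{k-1}$ invalid clauses, and each literal of $x$ has its own $\binom{s-1}{k-1}$ supporting clauses. In the Poisson model, $x$ is therefore a core with probability
$$\exp\Big(-\lambda_s\big(N-2s+\tfrac{s-k+1}{k}\big)\Big)\Big(1-e^{-\lambda_s(1-(k-1)/s)}\Big)^s.\tag{2}$$

For $\Phi$, condition on having no invalid clause. The probability that $s$ given bins all receive a ball is at most the product of the individual probabilities [7]. The fraction of invalid clauses is at most $\min(1/2,k\lambda_s/d)$. Hence for $s=O(t)$, expression (2) is still an upper bound up to a factor $e^{O(s\lambda_s/d)}$. For all $s$, it is an upper bound once its last factor is replaced by $(2\lambda_s)^s$.

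There are $2^s\binom ns\le e^{-s(s-1)/N}N^s/s!$ choices of $x$. So the number $Z_s$ of cores of size $s$ satisfies
$$\mathbb EZ_s\le\big(2ev_s\,e^{-v_s/(4k)}\big)^s.$$
By (1), this settles the case $t\to0$. It also disposes of all $s\ge Kt$, for a large constant $K$.

For $s\le Kt$ we have $\lambda_s=O(p)$, and expanding (2) gives
$$\mathbb EZ_s\le\mathbb P[\mathrm{Poi}(\Lambda_s)=s]\,\exp\Big(1-k-\frac{s^2}{N}+\Big(\frac32-\frac1k+o(1)\Big)s\lambda_s+o(1)\Big).\tag{3}$$
The exponential factor is at most $e^{O(ps)}$, and the Poisson probability is at most $e^{-s(v_s-1-\ln v_s)}$. Since $v_s\to0$ for each fixed $s$, the sizes with $|s/t-1|$ bounded below contribute $o(1)$.

For $s=(1+o(1))t$, the exponent in (3) is $1-k+\sigma+o(h)+o(1)$. Moreover $\Lambda_s-s=(k-2+o(1))(s-t)+O(1)$. By Stirling's formula, the Poisson probabilities in this range sum to $1/(k-2)+o(1)$, and a constant part of that sum comes from $t\pm\sqrt t$. In the Poisson model, (3) is an equality in this range. ∎

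### 3.2 Pairs of cores

Let $L$ be a large constant. Two cores are *correlated* if more than $Lh$ variables are assigned in both, or if more than $\kappa h/2$ literals have a clause that supports them in both.

**Proposition 5.** *In the Poisson model with $t\to\infty$, condition on a given $x$ of size $(1+o(1))t$ being a core. The expected number of cores $y$ with $\big||y|-|x|\big|\le2\sqrt t$ is at most $Ce^{Ch}$. The expected number of these that are correlated with $x$ is at most $C$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.* The upper bounds are contained in Proposition 4. For the lower bound, use the Poisson model with mean $m-m^{0.51}$, and the corresponding value of $t$. By Propositions 4 and 5, the number of cores with size in $t\pm\sqrt t$ has mean $\Omega(1)$ and second moment $O(1)$. So such a core exists with probability bounded away from zero.

With high probability, we reach $\Phi$ by adding at most $2m^{0.51}$ random clauses. Each is invalid for a given such core with probability $O(r)=O(t/m)$. Since $t=o(\sqrt n)$ and $m\ge n^{3/2}$, the core survives with high probability. ∎

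## 4 Weights on partial assignments

From now on $h\to\infty$, and $\varepsilon>0$ is small and fixed. Constants may depend on $k$ and $\varepsilon$, except that $C_k$ depends only on $k$.

We work with the formula $\widetilde\Phi$ whose $km$ slots hold independent uniform literals. A clause is *degenerate* if it repeats a variable, and $\Phi^-$ consists of the non-degenerate clauses of $\widetilde\Phi$.

### 4.1 Pools of occurrences

Let $D_\ell$ be the number of occurrences of the literal $\ell$, and put $\widehat D_\ell=(D_\ell-d)/\sqrt d$. Label these occurrences in random order.

Call a set $V$ of variables *admissible* if, for each $v\in V$:

- both literals $\ell$ of $v$ satisfy $|D_\ell-d|\le d^{0.6}$, and
- $v$ has at most $4k$ occurrences in clauses that contain a variable outside $V$.

Unions of admissible sets are admissible. The variables of the largest admissible set, and the slots they occupy, are *good*. A clause is *interior* if all its slots are good, and *boundary* if all but one are.

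Fix an odd step function $\phi$ such that $\mathbb E(\phi(\mathcal N)-\mathcal N)^2<\varepsilon$ for a standard normal $\mathcal N$. We take it to have finitely many values, each attained on an interval. For an occurrence $e$ of $\ell$, put
$$p_e=p\big(1+d^{-1/2}\phi(\widehat D_{\neg\ell})\big).$$
The *type* of an interior clause is its sequence of $k$ values $p_e$. The boundary clauses form one further type. A *pool* is the set of occurrences in the $i$-th good slots of the clauses of one type. There are $O(1)$ pools.

For an interior occurrence $e$, let $\eta_e$ be the product of $p_{e'}$ over the other slots of its clause. This depends only on the pool of $e$. Let $S_\ell$ be the sum of $\eta_e$ over the interior occurrences of $\ell$. Then $S_\ell=(1+o(1))p$ uniformly over literals of good variables.

Let $\mathcal H$ record $\widetilde\Phi$ up to permutations of the occurrences within each pool.

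**Lemma 6.** *Given $\mathcal H$, the pools are placed in their slots by independent uniform permutations. With high probability:*

*(a) all but $o(n)$ variables are good, and all but $o(t)$ clauses are interior;*

*(b) every interior type has $\Theta(m)$ clauses;*

*(c) the average of $(S_{\neg\ell}/p_e-1)^2$ over interior occurrences $e$, where $\ell$ is the literal of $e$, is at most $2\varepsilon/d$.*

*Proof.* See Appendix B.1. ∎

We fix such an $\mathcal H$. Until Section 5.2, $\mathbb E$ denotes expectation over the permutations.

### 4.2 A distribution on markings

For each interior type $(p_1,\dots,p_k)$, define a distribution $\nu$ on $\{\mathsf M,\mathsf P,\mathsf F,\mathsf B\}^k$ as follows. Select position $i$ with probability $p_i$, independently, conditioned on not selecting all positions.

- If $k-1$ positions are selected, color them $\mathsf P$ (premise) and color the last one $\mathsf M$ (marked).
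- Otherwise, color the selected positions $\mathsf F$ (false) and the rest $\mathsf B$ (blank).

Write $\nu_e$ for the marginal at the position of $e$, and let $\Pi=\prod_ip_i$. Then
$$r_e:=\nu_e(\mathsf M)=\frac{\eta_e(1-p_e)}{1-\Pi},\quad f_e:=\nu_e(\{\mathsf P,\mathsf F\})=\frac{p_e(1-\eta_e)}{1-\Pi},\quad\nu_e(\mathsf B)=\frac{(1-p_e)(1-\eta_e)}{1-\Pi}.\tag{4}$$

A *marking* $M$ is a set of interior occurrences, meant to record where literals are supported. Under the distribution $\mathbb Q$, each good variable independently does one of the following:

- it marks a pair $\{e,e'\}$ of interior occurrences of one of its literals, with probability $r_er_{e'}$;
- it marks a single interior occurrence $e$, with probability $r_e(1-\sum_{e'}r_{e'})$, where $e'$ runs over the other interior occurrences of the same literal;
- with the remaining probability, it marks nothing.

Thus $e$ is marked with probability exactly $r_e$. Let $x(M)$ be the set of literals with a marked occurrence. An occurrence that is neither marked nor false under $x(M)$ is *blank*.

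Let $\pi_e=\mathbb Q[e\text{ is false}]$, and for interior $e$ put $\delta_e=\pi_e/f_e-1$. We have $\pi_e=S_{\neg\ell}(1+O(p))$ and $f_e=p_e(1+O(r))$. So Lemma 6(c) gives
$$\max_e|\delta_e|=o(1),\qquad\sum_e\delta_e^2\le3\varepsilon p\cdot km.\tag{5}$$

### 4.3 Clause weights

**Interior clauses.** Given $M$, set
$$X_e^{\mathsf M}=\frac{\mathbf 1[e\text{ marked}]}{r_e},\qquad X_e^{\mathsf P}=\frac{\mathbf 1[e\text{ false}]}{\pi_e},\qquad X_e^{\mathsf B}=\frac{\mathbf 1[e\text{ blank}]}{1-r_e-\pi_e},$$
and define $X_e^{\mathsf F}$ by the identity
$$\sum_c\nu_e(c)X_e^c=1.\tag{6}$$
All four variables have $\mathbb Q$-mean one. On blank occurrences, $X^{\mathsf F}_e$ takes a small value of either sign, which absorbs the difference between $\pi_e$ and $f_e$. The weight of an interior clause is
$$w(e_1,\dots,e_k)=\sum_c\nu(c)\prod_iX_{e_i}^{c_i}.$$
Let $X^\circ$ and $w^\circ$ be the same quantities with $f_e$ in place of $\pi_e$. Let $U_e$ equal $1/r_e$, $1/f_e$ or $1/\nu_e(\mathsf B)$, according as $e$ is marked, false or blank.

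**Boundary clauses.** Put $g_e=(\mathbf 1[e\text{ false}]-\pi_e)/(1-\pi_e)\in[-2p,1]$. A boundary clause has weight $w=1-\prod_eg_e$, where the product is over its good slots. This weight lies in $[0,1+2p]$, and it vanishes if all these slots are false.

Let $W(M)$ be the product of the weights of all interior and boundary clauses.

Call an interior clause *supporting* if it has one marked and $k-1$ false occurrences. Call it *legal* if it is supporting, or if it has no marked and at least two blank occurrences.

**Lemma 7.** *Both $w$ and $w^\circ$ vanish on interior clauses that are not legal. On a legal clause with $j$ false occurrences,*
$$w^\circ=(1-\Pi)^{k-1}\prod_{e\text{ marked}}\eta_e^{-1}\prod_{e\text{ unmarked}}(1-\eta_e)^{-1}\le C_k\,p^j\prod_eU_e,\tag{7}$$
$$|w/w^\circ-1|\le C_k\,p^{k-1-j}\sum_e|\delta_e|.\tag{8}$$

*Proof.* See Appendix B.2. ∎

In particular $W(M)\ge0$. If $W(M)>0$, then $x(M)$ and the formula determine $M$. If in addition no supporting clause is degenerate, then $x(M)$ is a core of $\Phi^-$. Here we use that a clause with two slots that are not good cannot be invalid.

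The next lemma produces the exponent $\sigma$. Products of $w^\circ$ are always over the interior clauses.

**Lemma 8.** *If $W(M)>0$ and $|x(M)|\le2t$, then $\mathbb Q(M)\prod w^\circ=e^{-\sigma+o(h)}$.*

*Proof.* Let $\mathbb Q_0$ mark each interior occurrence $e$ independently with probability $\eta_e$. By (7), and since $mp^k=h/k$,
$$\mathbb Q(M)\prod w^\circ=e^{-(k-1)h/k+o(h)}\,\mathbb Q(M)/\mathbb Q_0(M).$$
We compute the ratio one variable at a time, using $r_e=\eta_e(1-p+o(p))$.

Under $\mathbb Q$, a literal $\ell$ is true with probability $S_\ell-\frac32p^2+o(p^2)$. The logarithm of the probability that its variable is unmarked is therefore $-S_\ell-S_{\neg\ell}+p^2+o(p^2)$. Under $\mathbb Q_0$, it is $-S_\ell-S_{\neg\ell}+o(p^2)$.

A given marked singleton or pair has probability $(1-2p+o(p))\prod\eta_e$ under both distributions. Hence the ratio is $\exp((1+o(1))np^2+o(pt))=e^{h/2+o(h)}$. ∎

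## 5 Existence of many cores

### 5.1 Moments of the weights

Given $\theta=o(1)$, call $M$ *central* if:

1. each $X^c-1$ has average at most $\theta/\sqrt t$ in absolute value over each interior pool;
2. $|x(M)|$ is within $\sqrt t$ of its $\mathbb Q$-mean, which is $(1+o(1))t$;
3. $\sum_e\delta_e^2U_e\le10\varepsilon p\cdot km$;
4. $|\sum_eg_e|\le\sqrt{\kappa\mu_0}$ in each boundary pool, where $\mu_0$ is the number of boundary clauses.

**Lemma 9.** *If $\theta\to0$ slowly enough, then $\mathbb Q[M\text{ is central}]\ge\max(\kappa,1/h)$.*

*Proof.* Multiply a pool average in condition 1 by $t$. The result is a sum over variables of independent, bounded, centered terms of variance $O(p)$. The same holds for $|x(M)|$ minus its mean. After division by $\sqrt t$, every subsequential joint limit of these $O(1)$ sums is a centered Gaussian vector. So for each fixed $\theta>0$, conditions 1 and 2 hold with probability bounded away from zero.

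The sum in condition 3 has mean at most $(9+o(1))\varepsilon pkm$, by (5). Each variable contributes $o(d/p)$ to it, so its variance is $o(dm)=o((pm)^2)$. The sums in condition 4 are centered with variance $O(p\mu_0)$. Both conditions therefore hold with probability $1-o(1)$. ∎

Our main tool bounds the expectation of a product over randomly assembled clauses. Consider at most $k$ pools of size $\mu$, arranged into $\mu$ clauses by independent uniform permutations. A *feature* is a real function $y$ on one pool. We write $\bar y$ for its average, and take $\|y\|_1$ and $\|y\|_2$ with respect to the uniform distribution on that pool.

**Lemma 10.** *Let $G$ be a polynomial in features $y_1,\dots,y_D$, with no constant term, whose monomials contain at most one feature from each pool. Let $G^+$ be obtained by taking absolute values of its coefficients. There is $C_D$, depending only on $D$, such that for all $A\ge C_D$,*
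$$\Big|\mathbb E\prod_{\text{clauses}}(1+G)-1\Big|\le\frac{C_D}{A}\max_{0\le J\le k\mu}\exp\big(\mu G^+(u(J))-J\big),$$
*where $u_i(J)=A\min\big(\|y_i\|_1,\ |\bar y_i|+\|y_i\|_2\sqrt{J/\mu}\big)$.*

*Proof.* Discard features that vanish identically, and expand the product. Consider a term that uses feature $i$ in $j_i$ slots, and let $J=\sum_ij_i$. A pool in which the term uses $j$ slots contributes to its expectation the factor
$$\frac{\prod_ij_i!}{\mu(\mu-1)\cdots(\mu-j+1)}\ \Big[\prod_iz_i^{j_i}\Big]\prod_e\Big(1+\sum_iy_i(e)z_i\Big).$$
Here $i$ runs over the features of that pool, and the brackets extract a coefficient. The fraction is at most $\prod_i(ej_i/\mu)^{j_i}$.

Put $\omega_i=\min(\|y_i\|_1,|\bar y_i|+\|y_i\|_2\sqrt{j_i/\mu})$, and apply Cauchy's estimate on the circles $|z_i|=j_i/(\mu\omega_i)$, with $z_i=0$ if $j_i=0$. With $\psi(s)=\min(s^2,2s)$, we have
$$\ln|1+z|\le\operatorname{Re}z+\psi(|z|),\qquad\psi\Big(\sum_is_i\Big)\le D^2\sum_i\psi(s_i).$$
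Our radii give $\mu|\bar y_iz_i|\le j_i$ and $\sum_e\psi(|y_i(e)z_i|)\le2j_i$. So the product of the pool factors is at most $e^{(2+2D^2)J}\prod_i\omega_i^{j_i}$ in absolute value.

The absolute coefficients of all terms with given $(j_i)$ sum to at most the corresponding coefficient of $(1+G^+)^\mu$. That coefficient is at most $e^{\mu G^+(A\omega)}\prod_i(A\omega_i)^{-j_i}$. These terms therefore contribute at most
$$\big(e^{3+2D^2}/A\big)^J\exp\big(\mu G^+(u(J))-J\big).$$
Summing over $(j_i)\ne0$ proves the lemma. ∎

Call two markings *correlated* if more than $Lh$ variables are assigned in both, or if $|M\cap M'|>\kappa h$. Let $\mathcal U$ be the set of uncorrelated pairs of central markings.

**Proposition 11.** *The following hold uniformly over central markings.*

*(a) $\mathbb EW(M)=1+o(1)$.*

*(b) $\mathbb E\big[W(M)\prod(w/w^\circ)\big]\le e^{C_k\varepsilon h}$, with the convention $0/0=0$.*

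*(c) There is a function $\xi$ on $\mathcal U$, with $\mathbb Q^{\otimes2}[\mathcal U,\ \xi\ge z]\le Ce^{-cz^2}$ for all $z\ge0$, such that for each large fixed $A$,*
$$\big|\mathbb E[W(M)W(M')]-1\big|\le\frac CA\exp\big(o(1)+C(A)\sqrt\kappa\,\xi^2\big)\quad\text{on }\mathcal U.$$

*Proof.* See Appendices C.1–C.3. ∎

Let $W^*(M)$ equal $W(M)$ if no supporting clause is degenerate, and $0$ otherwise.

**Lemma 12.** *There are numbers $0\le\gamma(M)=O(1)$ such that, uniformly over central markings, $\mathbb EW^*(M)=e^{-\gamma(M)}+o(1)$. Uniformly over pairs in $\mathcal U$ with $\xi\le\kappa^{-1/8}$,*
$$\mathbb E[W^*(M)W^*(M')]=e^{-\gamma(M)-\gamma(M')}+o(1).$$

*Proof.* See Appendix C.4. ∎

### 5.2 Proof of Theorem 2

The statement about sizes and the upper bound on $Z$ follow from Proposition 4. It remains to bound $Z$ from below.

**Correlated cores.** Consider correlated pairs of cores of $\Phi^-$ whose sizes are $(1+o(1))t$ and differ by at most $2\sqrt t$. Such a pair survives the addition of $2\sqrt m$ random clauses with probability $e^{-O(r\sqrt m)}=e^{-o(h)}$. A $\mathrm{Poi}(m)$ variable lies in $[m,m+2\sqrt m]$ with probability bounded away from zero. Hence Propositions 4 and 5 bound the expected number of these pairs by $e^{\sigma+o(h)}$.

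By Markov's inequality, with high probability a bound of the same form holds conditionally on $\mathcal H$. Fix an $\mathcal H$ with this property and those of Lemma 6.

**The weighted count.** Let $\mathbb Q_c$ be $\mathbb Q$ conditioned on being central, and define
$$T=\sum_M\mathbb Q_c(M)\,W^*(M)\,\mathbf 1\Big[\prod(w/w^\circ)\le e^{\sqrt\varepsilon h}\Big].$$
The positive terms correspond to distinct cores of $\Phi^-$. The boundary weights have product at most $(1+2p)^{o(t)}=e^{o(h)}$. So by Lemmas 8 and 9, every term is at most
$$e^{-\sigma+\sqrt\varepsilon h+o(h)}.\tag{9}$$

Let $\Gamma=\sum_M\mathbb Q_c(M)e^{-\gamma(M)}$, which is bounded away from zero. For small $\varepsilon$, Proposition 11(b) shows that the indicator reduces the mean by at most $e^{(C_k\varepsilon-\sqrt\varepsilon)h}=o(1)$. Thus $\mathbb E[T\mid\mathcal H]=\Gamma+o(1)$.

**The second moment.** We split $\mathbb E[T^2\mid\mathcal H]$ into three parts.

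- Pairs in $\mathcal U$ with $\xi\le\kappa^{-1/8}$ contribute at most $\Gamma^2+o(1)$, by Lemma 12.
- The other pairs in $\mathcal U$ contribute $O(\kappa^{-2}e^{-c\kappa^{-1/4}/2})=o(1)$, by Proposition 11(c) and Lemma 9.
- Correlated markings with positive terms give correlated cores. By (9), they contribute at most $e^{-\sigma+2\sqrt\varepsilon h+o(h)}$, which is $o(1)$ for small $\varepsilon$.

So the conditional variance of $T$ tends to zero, and $T\ge\Gamma/2$ with high probability. By (9), $\Phi^-$ then has at least $e^{\sigma-\sqrt\varepsilon h-o(h)}$ cores of size $(1+o(1))t$.

**Returning to $\Phi$.** Replace each degenerate clause of $\widetilde\Phi$ by a fresh uniform non-degenerate clause. The result has the law of $\Phi$. The expected number of replacements is $O(d)$, so with high probability there are at most $d/\sqrt p$. Each of our cores is then destroyed with probability $O(rd/\sqrt p)=O(\sqrt p)$. By Markov's inequality, at least half of them survive with high probability. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

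## 6 Conclusion

The MRF underlying survey propagation remains non-trivial long after the formula has become unsatisfiable. At high densities it is supported almost entirely on small false cores, whose size and number we have determined.

Several questions remain open. At a fixed density $\alpha$, our failure probability tends to zero as $\alpha\to\infty$, and we have not shown that it vanishes as $n\to\infty$. The density from which the theorem applies is not explicit, so we do not know whether cores exist at every density above the threshold. Our proof gives no efficient way to find one. Finally, $n^{k/2}$ is also, up to logarithmic factors, the number of clauses at which known polynomial-time refutation algorithms begin to succeed [3]. We do not know whether the two thresholds are related.

## Appendix A: Proof of Proposition 5

A Poisson variable conditioned to be positive is stochastically dominated by one plus the original variable. Given that $x$ is a core, we may therefore view the formula as having two parts:

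- an independent uniform *primary* supporting clause for each $\ell\in x$;
- a subset of an independent Poisson family of *secondary* clauses, which includes every member of the family that is neither invalid nor supporting for $x$.

Let $s=|x|$. For a given $y$, put $a=|x\cap y|$, $i=s-a$ and $j=|y|-a$. Suppose that $y$ has $b$ *opposite* literals, whose negations lie in $x$, and $u=j-b$ *new* literals. Write
$$q=\binom a{k-1}\Big/\binom s{k-1}\le(a/s)^2,\qquad\Lambda=\Lambda_{|y|}-\Lambda_a=O(j).$$
If $y$ is a core, then all of the following hold.

1. The primary clause of each $\ell\in x\setminus y$ has a premise outside $y$. Each such event has probability at most $1-q$.
2. Each $\ell\in x\cap y$ is supported in $y$ by its own primary clause or by a secondary clause. Each such event has probability at most $q'=q+2p(1-q)$.
3. Each new literal is supported by a secondary clause whose premises are not all in $x$. Each such event has probability at most $\Lambda/N$.
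4. Each opposite literal $\neg\ell$ is supported in one of two ways. The first is by a secondary clause, which has probability at most $2p$. The second is by the primary clause of another literal that is false in $y$, with premises $\ell$ and $k-2$ literals of $x\cap y$. A specified primary clause does this with probability $\chi_0=\binom a{k-2}/\binom{s-1}{k-1}$.
5. No secondary clause consists of a literal unassigned in both $x$ and $y$, together with $k-1$ literals that are false in $y$ but not all false in $x$. This has probability at most $e^{-(1-5p)\Lambda}$.

These requirements concern disjoint sets of secondary clauses. Only requirements 1 and 4 share primary clauses.

Put $\chi=i\chi_0/(1-q)$, with $\chi=0$ if $i=0$. Since $\binom s{k-1}-\binom a{k-1}\ge i\binom a{k-2}$, we have $\chi\le1+o(1)$. Summing over the number $l$ of opposite literals supported by primary clauses, the choice of opposite literals and requirements 1 and 4 together contribute at most $(1-q)^i$ times
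$$\binom ib\sum_l\binom bl\frac{b!}{(b-l)!}\Big(\frac\chi i\Big)^l(2p)^{b-l}\le\sum_l\binom bl\chi^l\frac{(2pi)^{b-l}}{(b-l)!}\le(\chi+\omega)^be^{2pi/\omega},$$
for any $\omega>0$. The expected number of cores $y$ with parameters $(a,b,u)$ is thus at most
$$\binom sa(q')^a(1-q)^i\ \cdot\ (\chi+\omega)^be^{2pi/\omega}\ \cdot\ \mathbb P[\mathrm{Poi}(\Lambda)=u]\,e^{O(pj)}.\tag{10}$$

**Large overlap: $a\ge s/(10k)$.** The first factor in (10) equals $\mathbb P[\mathrm{Bin}(s,1-q')=i]\,e^{O(pi)}$. We have
$$s(1-q')\ge(1-2p)(1+a/s)\,i,\qquad\Lambda\ge(1-o(1))(1+a/|y|)\,j.$$
Take $\omega=\sqrt p$. Since $u\le j$ and $b\le i$, Chernoff bounds show that (10) is at most $e^{-c(i+j)}$. The sum over $i,j,b$ is $O(1)$.

**Small overlap: $a<s/(10k)$.** Now $\chi\le1/4$, and we take $\omega=1/4$. The first factor is at most
$$(2sq+2sp)^a/a!\le2^{-a}e^{4sq+4sp}\le e^{-a/2+5h},$$
because $sq\le a^2/s\le a/30$. The second factor is at most $2^{-b}e^{9h}$.

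Given $a$ and $b$, there are $O(\sqrt t)$ values of $u$. If $b\le t/4$, then $u\ge t/2$ and each Poisson probability is $O(1/\sqrt t)$. Otherwise $\sqrt t\le e^{b/10}$. In either case, the sum of (10) over $u$ is at most $Ce^{Ch-(a+b)/2}$. This proves the first assertion. For large $L$, it also shows that the cores with $a+b>Lh$ contribute $O(1)$.

Finally, suppose $a+b\le Lh$. Give $y$ an extra weight $z=p^{-1/2}$ for each literal that has a common supporting clause. A shared literal has one with probability at most $2q$, so $q'$ is replaced by at most $2zq+2p$. Since $zsq=O(\sqrt p\,h)$, the weighted expectation is still at most $Ce^{Ch}$. The cores with more than $\kappa h/2$ such literals therefore contribute at most $Ce^{Ch-h/(4\kappa)}=O(1)$. ∎

## Appendix B: Properties of pools and weights

### B.1 Proof of Lemma 6

**Uniformity.** Permute occurrences within pools. The old good set $V$ remains admissible, so the new good set $V'$ contains it. The permutation does not change which slots hold variables of $V'$, and it does not move the occurrences of $V'\setminus V$. Hence $V'$ was admissible before, and $V'=V$. Types and pools are therefore unchanged. Given the degrees, all placements of the labelled occurrences are equally likely, and the first assertion follows.

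**Part (a).** The good set is obtained by first removing the set $B$ of variables with a wrong degree, and then repeatedly removing any variable that violates the second condition. If $d\ge(\ln n)^{10}$, then $B$ is empty with high probability.

Otherwise let $z=\lceil nd^{-5}\rceil$. By the Chernoff and Markov inequalities, with high probability $B$ has at most $z$ variables and at most $z$ occurrences. Suppose that $z$ further variables are removed. They have more than $4kz$ occurrences in clauses with a previously removed variable, and at most $kz$ of these lie in clauses meeting $B$. So at least $3z$ clauses have two slots among these $z$ variables. The probability that such a set exists is at most
$$\binom nz\binom m{3z}(kz/n)^{6z}\le(Cd^3z^2/n^2)^z=o(1).$$
Thus at most $2z$ variables are removed, and they meet $O(dz)=o(t)$ clauses.

**Part (b).** Any two of the $\widehat D_\ell$ converge to independent standard normals, and their fourth moments are bounded. So their empirical distribution converges in probability to the standard normal, together with its second moment. Each value of $p_e$ is then carried by a positive fraction of the occurrences. Chebyshev's inequality, applied given the degrees, yields (b).

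**Part (c).** For an occurrence $e$ of $\ell$, write $\phi_e=\phi(\widehat D_{\neg\ell})$. Since $\phi$ is odd, the average $\bar\phi$ over all occurrences tends to zero in probability. Let $T_\ell$ be the sum of $\phi_{e'}$ over the clause-mates $e'$ of all occurrences of $\ell$. For literals of good variables,
$$S_\ell/p=1+d^{-1/2}(\widehat D_\ell+T_\ell/d)+O(1/d).$$

Given the degrees, the clause-mates of two occurrences are within total variation distance $O(1/m)$ of independent uniform occurrences. So the conditional mean of $T_\ell^2$ is $O(D_\ell+D_\ell^2(\bar\phi^2+1/m))$. It follows that $\sum_\ell T_\ell^2=o(Nd^2)$ with high probability. Each literal of a good variable has $(1+o(1))d$ interior occurrences, so (c) follows from the choice of $\phi$. ∎

### B.2 Proof of Lemma 7

On a marked occurrence only $X^{\mathsf M}$ is non-zero. The variables $X^{\mathsf M}$, $X^{\mathsf P}$ and $X^{\mathsf B}$ are non-zero only on marked, false and blank occurrences, respectively. Hence $w$ vanishes on clauses that are not legal, and so does $w^\circ$.

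We have $X_e^{\circ\mathsf F}=\mathbf 1[e\text{ false}]/f_e$. So on a legal clause, $w^\circ=\nu(c)\prod_eU_e$ for the one coloring $c$ that matches it. Together with (4), this gives (7).

On a supporting clause, $w/w^\circ=\prod_{e\text{ false}}(1+\delta_e)^{-1}$, which gives (8). For the other legal clauses, put $A_e=f_eX_e^{\mathsf F}$ and $B_e=\nu_e(\mathsf B)X_e^{\mathsf B}$. Since $f_e/\nu_e(\mathsf B)=p_e/(1-p_e)$,
$$\frac w{w^\circ}=\prod_{e\text{ false}}A_e\ \sum_{|I|\le k-2-j}\ \prod_{e\in I}A_e\prod_{e\text{ blank},\,e\notin I}B_e,$$
where $I$ runs over sets of blank occurrences. From (6) and $\nu_e(\mathsf P)/\nu_e(\mathsf F)=O(1/d)$, we obtain:

- for false $e$, $A_e=1+O(|\delta_e|/d)$;
- for blank $e$, $B_e=1+O(p|\delta_e|)$ and $A_e=(1-B_e)f_e/\nu_e(\mathsf F)$, so that $A_e=O(p|\delta_e|)$ and $A_e+B_e=1+O(r|\delta_e|)$.

The sum over all $I$ would equal $\prod(A_e+B_e)$. The omitted terms total $O(p^{k-1-j}\sum|\delta_e|)$. Since $1/d\le p^{k-1-j}$ when $j\ge1$, inequality (8) follows. ∎

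## Appendix C: Moment estimates

Different types are independent given $\mathcal H$, and there are $O(1)$ of them. It therefore suffices to apply Lemma 10 to each type and multiply.

### C.1 Proof of Proposition 11(a)

**Interior types.** Fix an interior type with $\mu$ clauses, so that $\mu r\asymp t$ and $\mu rp\asymp h$. Use the features $Y^c=X^c-1$. By (6), we have $w=1+\sum_c(\nu-\bigotimes_i\nu_i)(c)\prod_iX_{e_i}^{c_i}$. Hence $w=1+G$, where
$$G=\sum_{|I|\ge2}\ \sum_{(c_i)_{i\in I}}\Big(\nu_I(c)-\prod_{i\in I}\nu_i(c_i)\Big)\prod_{i\in I}Y_{e_i}^{c_i}$$
and $\nu_I$ is the marginal on the set of positions $I$.

Both $\nu$ and $\bigotimes_i\nu_i$ are within total variation distance $O(r)$ of the same product law on $\{\mathsf F,\mathsf B\}^k$. So every coefficient of $G$ is $O(r)$. A monomial with $j\ge2$ colors $\mathsf M$ has coefficient $O(r^j)$, since $\nu$ never uses that color twice.

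We have $|Y^{\mathsf M}|\le C_k(1+\mathbf 1[\text{marked}]/r)$, and $|Y^c|\le C_k(1+\mathbf 1[\text{false}]/p)$ for $c\ne\mathsf M$. For central $M$, it follows that
$$\|Y^c\|_1\le C_k\ \text{ for all }c,\qquad\|Y^{\mathsf M}\|_2^2\le C_k/r,\qquad\|Y^c\|_2^2\le C_k/p\ \text{ for }c\ne\mathsf M.$$

Let $a$ be the largest absolute average of a feature. In each monomial, bound two factors $u_i(J)$ by the second term of the minimum, and the others by the first. If possible, choose one of the two to have a color other than $\mathsf M$. For fixed $A$ and large $n$, this gives
$$\mu G^+(u(J))\le C_k(A)\Big(\mu ra^2+a\sqrt{\mu rJ}+\frac J{\sqrt d}+rJ\Big)\le\frac J4+C_k'(A)\,\mu ra^2.\tag{11}$$
For central $M$ we have $\mu ra^2\le\theta^2$.

**The boundary type.** Every feature $y$ takes values in $[-2p,1]$, so $\|y\|_1\le1$ and $\|y\|_2^2\le|\bar y|+4p$. Every monomial has $k-1\ge2$ factors. With $a$ defined as before, and using $J\le k\mu_0$,
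$$\mu_0G^+(u(J))\le C(A)\big(\mu_0a^2+(a+p)J\big)\le\frac J2+C'(A)\,\mu_0a^2.\tag{12}$$
For central $M$ we have $\mu_0a^2\le\kappa$.

Lemma 10 now gives $|\mathbb EW(M)-1|\le C/A$ for every large fixed $A$ and all large $n$. ∎

### C.2 Proof of Proposition 11(b)

By Lemma 7, every interior clause satisfies
$$0\le\frac{w^2}{w^\circ}=2w-w^\circ+\frac{(w-w^\circ)^2}{w^\circ}\le2w-w^\circ+C_kr\Big(\sum_e\delta_e^2\Big)\prod_eU_e.$$
Apply Lemma 10 to the right side, with $A$ depending only on $k$. The features are $X^c-1$, $X^{\circ c}-1$, $U$ and $\delta^2U$.

Let $\Delta$ be the sum of the averages of $\delta^2U$ over the $k$ pools of the type. We have $\|U\|_1\le4$ and $|X_e^{\circ c}-X_e^c|\le C_k|\delta_e|U_e$. By the Cauchy–Schwarz inequality, the features $X^{\circ c}-1$ have absolute average at most $a+C_k\sqrt\Delta$.

Estimate (11) applies to $w^\circ$ as well as to $w$. The last term on the right side above adds at most $C_k\mu r\Delta$. So the type contributes a factor $O(e^{C_k\mu r\Delta})$. Finally, by centrality,
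$$\sum_{\text{types}}\mu r\Delta=r\sum_e\delta_e^2U_e\le10\varepsilon h,$$
and the boundary type contributes a factor $1+o(1)$. ∎

### C.3 Proof of Proposition 11(c)

**Mixed features.** Primes refer to $M'$. For an interior type, write $ww'=1+G+G'+GG'$. In $GG'$, regard a product $Y^cY'^{c'}$ on one pool as a single *mixed* feature. For $c=c'=\mathsf M$, use the rescaled feature $Y^{\mathsf M}Y'^{\mathsf M}/(d\sqrt\kappa)$.

For a pair in $\mathcal U$:

- $O(dh)$ occurrences are false in both markings;
- $O(h)$ are marked in one and false in the other;
- at most $\kappa h$ are marked in both.

Since $\mu p^2\asymp dh$, $\mu rp\asymp h$ and $\mu r^2\asymp h/d$, every feature satisfies $\|y\|_1=O(1)$ and $\|y\|_2^2=O(\mu/h)$. The rescaled features even satisfy $\|y\|_1=O(\sqrt\kappa)$.

A monomial of $GG'$ with no rescaled feature has coefficient $O(r^2)$. One with $j\ge1$ rescaled features has coefficient $O((r^2d\sqrt\kappa)^j)$. So all coefficients are $O(\sqrt\kappa\,h/\mu)$.

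Define $\xi$ as the maximum of $1$, of $\sqrt h\,|\bar y|$ over all interior mixed features $y$, and of $\sqrt{\mu_0}\,|\overline{gg'}|/\kappa$ over the boundary pools. Each monomial has at least two factors, so
$$\mu(GG')^+(u(J))\le C(A)\sqrt\kappa\,(\xi^2+J).$$
The terms $G$ and $G'$ obey (11). The boundary type, with features $g$, $g'$ and $gg'$, obeys (12) with $\mu_0a^2\le\kappa\xi^2$. Lemma 10 gives the stated estimate.

**The tail of $\xi$.** Under $\mathbb Q^{\otimes2}$, each mixed feature is centered, and different variables contribute independently.

For a mixed feature that is not rescaled, variable $v$ contributes $O((p+I_v)(p+I_v'))$ to $h\bar y$, where $I_v$ indicates that $v$ is assigned. The total variance is $O(h)$, and $|h\bar y|=O(h)$ on $\mathcal U$. Bernstein's inequality gives
$$\mathbb Q^{\otimes2}\big[\mathcal U,\ \sqrt h\,|\bar y|\ge z\big]\le2e^{-cz^2}.$$

For a rescaled feature, $\sqrt h\,|\bar y|$ is within a constant factor of
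$$(\kappa h)^{-1/2}\Big|\sum_e\big(\mathbf 1[e\in M]-r_e\big)\big(\mathbf 1[e\in M']-r_e\big)\Big|.$$
The contributions of the variables to this sum are bounded, and their total variance is $O(h/d)=O(\kappa h)$. On $\mathcal U$ the sum is $O(\kappa h)$. Bernstein's inequality gives the same tail bound.

In a boundary pool, $\sum_eg_eg_e'$ is a sum of at most $\mu_0$ independent centered contributions, each bounded by $4k$ and of variance $O(p)$. Its absolute value is at most $\mu_0$. For $z\le\sqrt{\mu_0}$, Bennett's inequality bounds the probability that this absolute value exceeds $z\sqrt{\mu_0}$ by
$$2\exp\Big(-cz\sqrt{\mu_0}\,\ln\Big(1+\frac{cz}{p\sqrt{\mu_0}}\Big)\Big)\le2e^{-c'z^2\ln(1/p)}=2e^{-c'z^2/\kappa^2}.$$
A union bound over the $O(1)$ features completes the proof. ∎

### C.4 Proof of Lemma 12

A *tuple* consists of one occurrence from each pool of an interior type. It is a clause with probability $\mu^{1-k}$. Call it *bad* for $M$ if it is degenerate and supporting, and let $\gamma(M)$ be the sum of $\mu^{1-k}w$ over all bad tuples.

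By Lemma 7, $w=O(1/r)$ on supporting tuples, $w=O(1)$ on the others, and $w=1+o(1)$ on all-blank tuples. A bad tuple involves at most $k-1$ variables, all assigned, and each variable has at most two marked occurrences. So there are $O((td)^{k-1})=O(\mu^{k-1}r)$ bad tuples, and $\gamma(M)=O(1)$. Those containing a given variable contribute $O(1/t)$.

For a pair in $\mathcal U$, give a tuple the mass $\mu^{1-k}ww'$. The tuples that are bad for $M$ fall into three classes.

- Those that are also supporting for $M'$. There are $O(\kappa(hd)^{k-1})$ with the same marked position and $O(h^{k-1}d^{k-2})$ with different marked positions. Since $(hd)^{k-1}\asymp\mu^{k-1}r^2$, their mass is $O(\kappa+1/d)$.
- The others that contain a variable assigned in $M'$. Their mass is $O(h/t)=O(p)$.
- Those with no variable assigned in $M'$. Their mass is $\gamma(M)+o(1)$.

So the tuples that are bad for $M$ or $M'$ have total mass $\gamma(M)+\gamma(M')+o(1)$. Pairs of them that share an occurrence have total product mass $o(1)$.

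Now condition on a fixed number of disjoint tuples being clauses, and delete their occurrences from the pools. The averages in condition 1 of centrality change by $O(1/t)$, and the norm bounds remain valid. The quantity $\xi$ changes by $O(1)$. Indeed, deleting an occurrence marked in both changes it by $O(1/\sqrt{\kappa h})$, and such an occurrence exists only if $\kappa h\ge1$. Any other deletion changes it by $o(1)$.

Since $\xi\le\kappa^{-1/8}$, the argument of Appendix C.3 shows that the product of the remaining weights has expectation $1+o(1)$.

Consider the law of the permutations tilted by $W(M)W(M')$. We have shown that, under this law, the number of bad clauses has $j$-th factorial moment $(\gamma(M)+\gamma(M'))^j+o(1)$ for each fixed $j$. By the method of moments, it is zero with probability $e^{-\gamma(M)-\gamma(M')}+o(1)$. The same argument with one marking, using Appendix C.1, gives the first assertion. ∎

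## References

1. D. Achlioptas and Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. *J. Amer. Math. Soc.* 17, 2004.
2. D. Achlioptas and F. Ricci-Tersenghi. On the solution-space geometry of random constraint satisfaction problems. *STOC*, 2006. arXiv:cs/0611052.
3. S. Allen, R. O'Donnell and D. Witmer. How to refute a random CSP. *FOCS*, 2015.
4. A. Braunstein and R. Zecchina. Survey propagation as local equilibrium equations. *J. Stat. Mech.*, P06007, 2004.
5. A. Coja-Oghlan and K. Panagiotou. The asymptotic $k$-SAT threshold. *Adv. Math.* 288, 2016. arXiv:1310.2728.
6. J. Ding, A. Sly and N. Sun. Proof of the satisfiability conjecture for large $k$. *Ann. of Math.* 196, 2022.
7. D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures Algorithms* 13, 1998.
8. U. Feige, E. Mossel and D. Vilenchik. Complete convergence of message passing algorithms for some satisfiability problems. arXiv:0812.0147.
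9. Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
10. S. Janson, T. Łuczak, T. Turova and T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. *Ann. Appl. Probab.* 22, 2012.
11. L. Kroc, A. Sabharwal and B. Selman. Survey propagation revisited. *UAI*, 2007. arXiv:1206.5273.
12. E. Maneva, E. Mossel and M. J. Wainwright. A new look at survey propagation and its generalizations. arXiv:cs/0409012.
13. E. Maneva and A. Sinclair. On the satisfiability threshold and clustering of solutions of random 3-SAT formulas. arXiv:0710.0805.
14. P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.
15. M. Mézard, G. Parisi and R. Zecchina. Analytic and algorithmic solution of random satisfiability problems. *Science* 297, 2002.
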